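# Seminorm-Contractive Stochastic Approximation When the Noise Does Not Respect the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic approximation (SA) for an operator that is a $\gamma$-contraction in a seminorm. Chen, Zhang, Zhang, Haque, and Maguluri (2025) proved a mean-square error of $O(\log k/k)$ under Markovian noise, assuming that the seminorm also controls the noise. We remove this assumption and allow the usual Lipschitz and growth conditions in a norm. The kernel component of the iterate can then grow and feed back into the noise. If the operator has growth factor $\Lambda$, the best worst-case rate of the SA recursion is $1/k$ for $\Lambda<1$, $\log^2k/k$ for $\Lambda=1$, and $k^{-(1-\gamma)/(\Lambda-\gamma)}$ for $\Lambda>1$.

We then give a stabilized algorithm that attains $O(1/k)$ for every such operator, linear or not, without knowing the seminorm or its kernel. Its constant is $\exp(O(d\log d))$ in dimension $d$, and for $\Lambda>1$ no algorithm can avoid a constant $\exp(\Omega(d))$. The dimension-free minimax rate in that case is exactly $k^{-\log(1/\gamma)/\log(\Lambda/\gamma)}$.

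## 1 Introduction

Many problems in control and reinforcement learning (RL) ask for a fixed point only up to a subspace. Examples are the average-reward Bellman equation and linear systems with unstable modes. The natural model is an operator $\bar F:\mathbb R^d\to\mathbb R^d$ that contracts a seminorm $p$ with kernel $E$, together with the equation $p(\bar F(x)-x)=0$. When only noisy evaluations of $\bar F$ are available, one runs the SA recursion

$$x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)-x_k+\omega_k\big),\tag{1}$$

where $\{Y_k\}$ is a Markov chain and $\{\omega_k\}$ is a martingale difference sequence.

The main theorem of Chen et al. [2025, Section 4.2] bounds $\mathbb E[p(x_k-x^*)^2]$, for the standard stepsizes, by a transient term plus $O(\alpha_k\log(1/\alpha_k))$. It assumes that every sampled operator $F(\cdot,y)$ is Lipschitz in $p$, and that $p(\omega_k)$ is bounded in terms of $p(x_k)$. These conditions reduce (1) to a norm-contractive SA on $\mathbb R^d/E$.

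They do not follow from the contraction of $\bar F$. In linear SA, for instance, they require every sampled matrix to preserve the unstable subspace of the mean matrix. If $E$ is known, they can be enforced by projection, but $E$ often depends on the unknown distribution.

Without these conditions the conclusion fails. Let $Y_k$ be independent uniform signs, let $\omega_k=0$, and take

$$F\big((u,v),y\big)=(\gamma u+yv,\ \Lambda v+1),\qquad p(u,v)=|u|.\tag{2}$$

The mean operator is a $\gamma$-contraction in $p$, and the noise is Lipschitz in the Euclidean norm. Yet for $\Lambda=2$ and $x_0=(1,1)$, the mean-square error tends to infinity under all three stepsize rules of that theorem (see (13) below). This paper determines what can be achieved when only the mean operator respects the kernel.

### 1.1 Main Contributions

- **Sharp Rates for Markovian SA.** Theorem 3.1 allows the noise to be controlled by any seminorm $q\ge p$. The choice $q=p$ gives the three rates of Chen et al. [2025] without their logarithmic factor. Taking $q$ to be a norm gives the usual noise assumptions. The resulting rates depend on the growth factor $\Lambda$ of $\bar F$ in $q$, and no deterministic stepsize sequence improves them (Proposition 3.2).

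- **A Stabilized Algorithm.** Theorem 4.1 restores the rate $O(1/k)$ for every $\Lambda$. The algorithm receives no information about $p$ beyond $\gamma$. It learns to damp the growing directions, and it disturbs the seminorm by only $O(k^{-1/2})$ in doing so.

- **The Minimax Rate.** For $\Lambda>1$, Theorem 4.2 shows that every algorithm has worst-case error at least of order $\min\{\Lambda^d/k,\ k^{-\theta}\}$, where $\theta=\log(1/\gamma)/\log(\Lambda/\gamma)$. A batched iteration attains $k^{-\theta}$ with a constant independent of $d$.

For $\gamma=1/2$ and $\Lambda=2$, the best rate of (1) is thus $k^{-1/3}$, the best dimension-free rate of any algorithm is $k^{-1/2}$, and the best rate in fixed dimension is $k^{-1}$.

### 1.2 Related Literature

**Contractive SA.** Chen et al. [2025] extend the norm-contractive theory of Chen et al. [2024]; see also the survey of Chen and Maguluri [2026]. Later work treats concentration in norms [Agrawal et al., 2026; Chandak, 2026] and averaging under seminorm contraction [Naskar et al., 2025]. In the norm setting, the Poisson equation is known to remove the logarithmic factor [Haque and Maguluri, 2025], so we claim no novelty for the case $q=p$. Mou et al. [2022] measure the error in a seminorm, but assume contraction in a norm.

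**Nonexpansive SA.** Bravo and Cominetti [2024], Blaser and Zhang [2024], and Tamizholi et al. [2026] bound fixed-point residuals. Kar et al. [2026] obtain $O(1/k)$ for linearly regular nonexpansive maps when the noise is a martingale difference controlled by the residual. In the norm that controls our noise, $\bar F$ may be expansive and may have no fixed point.

**Singular and Unstable Systems.** The closest treatment of our question that we know is by Wang and Bertsekas [2013, 2014]. For singular linear systems, they show that sampled iterations can diverge when the samples do not share the nullspace of the mean, and they give convergent stabilized versions. Shroff and Keller [1993] stabilize deterministic iterations by identifying unstable directions. Exponential dependence on the dimension is known for other tasks in learning linear systems [Chen and Hazan, 2021; Tsiamis and Pappas, 2021].

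**Techniques.** We use the noise averaging of Bravo and Cominetti [2024], which Chandak [2026] applied to contractions. We also use the spherical derivative estimator of Flaxman et al. [2005] and the determinant-doubling argument of Abbasi-Yadkori et al. [2011]. Our damping step is motivated by the collapse of Kalman filter covariances onto the unstable subspace [Bocquet et al., 2017]. Its analysis uses a diagonal rescaling in the spirit of Bochi [2003].

## 2 Preliminary Results on Damping an Unknown Kernel

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable. We use John's theorem [John, 1948] in the following form: for every seminorm $p$ on $\mathbb R^d$ there is a $d\times d$ matrix $W$ with

$$p(v)\le\|Wv\|\le\sqrt d\,p(v)\quad\text{for all }v.\tag{3}$$

Let $\bar F$ be a $\gamma$-contraction in $p$. Banach's theorem on $\mathbb R^d/E$ gives a point $x^*$ with $\bar F(x^*)-x^*\in E$. Consequently,

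$$p(\bar F(x)-x^*)\le\gamma p(x-x^*),\qquad p(x^*)\le\frac{p(\bar F(0))}{1-\gamma}.\tag{4}$$

In this section, $p$ is scaled so that $p\le\|\cdot\|$. We also assume that $\bar F$ is $A$-Lipschitz in $\|\cdot\|$ and that $\|\bar F(0)\|\le B$. The proofs are in Appendix A.

### 2.1 Secant Matrices

Let $Z$ be uniform on the unit sphere, let $\Theta$ be independent and uniform on $[0,1]$, and define

$$J(x)=d\,\mathbb E\big[\bar F(\Theta x+Z)Z^\top\big].$$

This matrix is an expectation of values of $\bar F$. It can therefore be estimated at the parametric rate even when $\bar F$ is not differentiable.

**Lemma 2.1.** *For all $x,v\in\mathbb R^d$,*

$$\|J(x)\|\le A,\qquad p(J(x)v)\le\gamma p(v),\qquad\|\bar F(x)-J(x)x\|\le2A+B.$$

### 2.2 Damping Matrices

Let $\mathcal H=(H_1,\dots,H_r)$ be a possibly empty list of $d\times d$ matrices. Let $n\ge2$ be an integer and $\ell=\lceil\log_2n\rceil$. Starting from $G_0=I$, run the Riccati iteration

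$$\Sigma_{j+1}=256d^2\sum_{i=1}^rH_iG_jH_i^\top+\frac1nI,\qquad G_{j+1}=I-(I+\Sigma_{j+1})^{-1}.\tag{5}$$

The *damping matrix* of $\mathcal H$ is $\Pi=I-G_\ell$. It satisfies $0\preceq\Pi\preceq I$.

**Proposition 2.2.** *The damping matrix has the following properties.*

1. *For every $\nu\in(0,1)$ there is a symmetric matrix $S$ with $\nu^{d-1}I\preceq S\preceq I$ such that $\|S\Pi HS^{-1}\|\le1/4$ whenever*
$$H=\sum_ic_iH_i,\qquad\sum_ic_i^2\le16,\qquad\|H\|\le\frac1{4d\nu}.$$
2. *Suppose that matrices $J_1,\dots,J_r$ satisfy $p(J_iv)\le\rho\,p(v)$ for all $v$, where $1024d^3r\rho^2\le1$. Then, for all $v$,*
$$p(v-\Pi v)^2\le1024d^3\Big(\frac1n+\sum_i\|H_i-J_i\|_F^2\Big)\|v\|^2.$$

By part (1), $\Pi$ stabilizes the whole list in a norm whose condition number is bounded independently of $n$. By part (2), $\Pi$ is almost the identity as seen by $p$, although it is computed without $p$. Neither part needs a spectral gap inside $E$.

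## 3 Markovian Stochastic Approximation under General Noise

### 3.1 Problem Setting

Let $\{Y_k\}$ have transition kernel $\mathsf P$ and stationary distribution $\mu$, and let $\bar F(x)=\mathbb E_{Y\sim\mu}[F(x,Y)]$. Let $\mathcal F_k$ be generated by $\{(x_i,Y_i,\omega_i)\}_{i<k}$, by $x_k$, and by any random numbers used to choose $x_0,\dots,x_k$. In (1), the initial point and the stepsizes are deterministic.

**Assumption 3.1.** There are a seminorm $p$ and $\gamma\in(0,1)$ such that $p(\bar F(x)-\bar F(x'))\le\gamma p(x-x')$ for all $x,x'$.

**Assumption 3.2.** There is a seminorm $q\ge p$ for which the following hold.

1. For all $x,x',y$, we have $q(F(x,y)-F(x',y))\le A_1q(x-x')$ and $q(F(0,y))\le B_1$.
2. The kernel $\mathsf P$ is uniformly ergodic, and $Y_k$ has law $\mathsf P(Y_{k-1},\cdot)$ given $\mathcal F_k$ for $k\ge1$.
3. Almost surely, $\mathbb E[\omega_k\mid\mathcal F_k]=0$ and $q(\omega_k)\le A_2q(x_k)+B_2$.

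The assumptions of Chen et al. [2025] are the case $q=p$.

To describe the growth of $\bar F$, fix $x^\circ\in\mathbb R^d$ and $\Lambda,D\ge0$ such that

$$q(\bar F(x)-x^\circ)\le\Lambda q(x-x^\circ)+D\quad\text{for all }x.\tag{6}$$

This is no extra assumption, because $(x^\circ,\Lambda,D)=(0,A_1,B_1)$ always works. When $q=p$, one can take $(x^*,\gamma,0)$.

Let $L\ge1$ be such that some differentiable function $M\ge q^2/2$ with $M(0)=0$ satisfies

$$|\langle\nabla M(x)-\nabla M(x'),v\rangle|\le L\,q(x-x')\,q(v)\quad\text{for all }x,x',v.\tag{7}$$

By (3) applied to $q$, one can always take $L=d$. If $q^2$ is a quadratic form, one can take $L=1$. Finally, set $A=A_1+A_2+1$, $B=B_1+B_2$, and

$$\tau=1+2\sum_{j\ge1}\sup_yd_{\rm TV}(\mathsf P^j(y,\cdot),\mu),\qquad\kappa=12A\sqrt{L\tau}.$$

The constant $\tau$ is finite by uniform ergodicity.

### 3.2 Finite-Sample Analysis

**Condition 3.1.** The stepsizes are positive and non-increasing, with $1/\alpha_{k+1}\le1/\alpha_k+1-\gamma$ and $\kappa\sqrt{\alpha_0}\le1$. If $\Lambda<1$, then also $\kappa\sqrt{\alpha_0}\le(1-\Lambda)/2$.

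Small constant stepsizes satisfy this condition. For large $h$, so do $\alpha/(k+h)^\xi$ with $\xi\in(0,1)$, and $\alpha/(k+h)$ with $\alpha\ge1/(1-\gamma)$.

Write $T_k=\sum_{j<k}\alpha_j$ and $r_0=q(x_0-x^\circ)+q(x^\circ)+B/A$. Define

$$\Gamma_k=\begin{cases}2r_0+\dfrac{2D}{1-\Lambda},&\Lambda<1,\\[2mm] \exp\Big(\Lambda\kappa\sum_{j<k}\alpha_j^{3/2}\Big)\Big(r_0e^{(\Lambda-1)T_k}+D\displaystyle\int_0^{T_k}e^{(\Lambda-1)t}\,dt\Big),&\Lambda\ge1.\end{cases}$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2 and Condition 3.1, the iterates of (1) satisfy, for all $k\ge0$,*

$$\|p(x_k-x^*)\|_{L^2}\le e^{-(1-\gamma)T_k}p(x_0-x^*)+\frac{4\kappa\Gamma_k}{1-\gamma}\sqrt{\alpha_k}.\tag{8}$$

*This gives the following rates.*

1. *If $\Lambda<1$, and in particular if $q=p$, then*
$$\mathbb E[p(x_k-x^*)^2]\le2e^{-2(1-\gamma)T_k}p(x_0-x^*)^2+O(\alpha_k).$$
2. *If $\Lambda=1$ and $\alpha_j=\alpha/(j+h)$, then*
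$$\mathbb E[p(x_k-x^*)^2]=O\big((1+D^2\log^2k)/k\big).$$
3. *If $\Lambda>1$, let $\vartheta=(1-\gamma)/(\Lambda-\gamma)$. For a large horizon $k$, take $\alpha_j=1/((1-\gamma)(j+h))$ with $h=k^{1-\vartheta/2}$. Then*
$$\mathbb E[p(x_k-x^*)^2]=O(k^{-\vartheta}).$$

The rate $1/k$ is already optimal for estimating a mean. The next result, proved in Appendix B.3, shows that the other two rates are optimal for the recursion (1).

**Proposition 3.2.** *Consider example (2) with $\Lambda\ge1$, $x_0=(1,1)$, and $x^*=0$. There are $c,k_0>0$, depending only on $\gamma$ and $\Lambda$, such that for all $k\ge k_0$ and all $\alpha_0,\dots,\alpha_{k-1}\in[0,1]$,*

$$\mathbb E[p(x_k-x^*)^2]\ge\begin{cases}c\log^2k/k,&\Lambda=1,\\ c\,k^{-\vartheta},&\Lambda>1.\end{cases}$$

### 3.3 Proof of Theorem 3.1

Let $\xi_k=F(x_k,Y_k)-\bar F(x_k)+\omega_k$. Define the averaged noise by $U_0=0$ and $U_{k+1}=(1-\alpha_k)U_k+\alpha_k\xi_k$. Then $v_k=x_k-U_k$ satisfies

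$$v_{k+1}=(1-\alpha_k)v_k+\alpha_k\bar F(v_k+U_k).\tag{9}$$

We first bound $U_k$ in terms of the size of the iterates, and then bound that size. The proofs are in Appendices B.1 and B.2.

**Lemma 3.3.** *Let $g_k=\max_{j\le k}\|Aq(x_j)+B\|_{L^2}$. Then $\|q(U_k)\|_{L^2}\le6\sqrt{L\tau\alpha_k}\,g_k$.*

**Lemma 3.4.** *For all $k\ge0$, we have $\|q(U_k)\|_{L^2}\le\kappa\Gamma_k\sqrt{\alpha_k}$.*

*Proof of Theorem 3.1.* By (4), (9), and $p\le q$,

$$p(v_{j+1}-x^*)\le e^{-(1-\gamma)\alpha_j}p(v_j-x^*)+\alpha_jq(U_j).$$

Condition 3.1 gives $\alpha_j/\alpha_{j+1}\le1+(1-\gamma)\alpha_j$. Hence $\alpha_j\le\alpha_ke^{(1-\gamma)(T_k-T_j)}$ for $j\le k$. Since $\Gamma_j$ is non-decreasing, Lemma 3.4 yields

$$\|p(v_k-x^*)\|_{L^2}\le e^{-(1-\gamma)T_k}p(x_0-x^*)+\kappa\Gamma_k\sqrt{\alpha_k}\,e^{\alpha_0}\sum_{j<k}\alpha_je^{-(1-\gamma)(T_k-T_j)/2}.$$

The sum is at most $2/(1-\gamma)$ by comparison with an integral, and $e^{\alpha_0}\le3/2$. Adding $\|q(U_k)\|_{L^2}$ proves (8).

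Part (1) holds because $\Gamma_k$ is constant. In part (2), $\sum_j\alpha_j^{3/2}<\infty$ and $T_k=\alpha\log k+O(1)$, where $\alpha(1-\gamma)\ge1$. In part (3), Condition 3.1 holds for large $k$, and $\sum_j\alpha_j^{3/2}$ is bounded uniformly in $k$. Moreover, $(1-\gamma)T_k=(\vartheta/2)\log k+O(1)$. Thus $\Gamma_k=O(k^{(1-\vartheta)/2})$, and both terms of (8) are $O(k^{-\vartheta/2})$. ∎

## 4 Stabilized Stochastic Approximation

We now take $q=\|\cdot\|$ and allow other algorithms with the same access to the operator. At time $j$, an algorithm *queries* one point $x_j$ and observes $O_j=F(x_j,Y_j)+\omega_j$. It may use fresh random numbers that are independent of the past.

### 4.1 The Algorithm

For a point $x$ and a batch size $b$, we use two estimators.

- $\hat F_b(x)$ is the average of $b$ consecutive observations at $x$.
- For $\hat J_b(x)$, query $b$ points $\Theta_jx+Z_j$ with fresh $(\Theta_j,Z_j)$ and average the matrices $d\,O_jZ_j^\top$. Then project the average in Frobenius norm onto $\{H:\|H\|\le A\}$.

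For a path $\mathbf w=(w_0,\dots,w_{m-1})$, write $J(\mathbf w)=J(w_{m-1})\cdots J(w_0)$, and define $\hat J_b(\mathbf w)$ in the same way.

The parameters are

$$\nu=\frac1{8dA^m},\qquad\eta=\frac{\nu^d}2,\qquad N=d^2\lceil12d\log_2(1/\nu)\rceil,$$

$$R_0=mA^m(2A+B+1),\qquad R=R_0\nu^{-d},$$

where $m$ is the least positive integer with $1024d^3N\gamma^{2m}\le1$. Since $N=O(d^4m)$, such an $m$ exists and is $O(\log(2d))$, with constants depending only on $\gamma$ and $A$.

For a budget of $k$ queries, set

$$n=\Big\lfloor\frac k{9mN}\Big\rfloor,\qquad\ell=\lceil\log_2n\rceil,\qquad n_i=\Big\lceil\frac n\ell+2^{i-\ell}n\Big\rceil\quad(1\le i\le\ell).$$

If $n<2$, the algorithm simply returns $0$.

To test whether a list $\mathcal H$ already accounts for a matrix $X$, we use the Frobenius inner product and define

$$\mathcal V(X)=\eta^2X+\sum_i\langle H_i,X\rangle H_i,\qquad\|X\|_{\mathcal H}^2=\langle X,\mathcal V^{-1}X\rangle.$$

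**Algorithm 1 (Stabilized SA).** Start with an empty list $\mathcal H$ and run at most $N$ rounds of the following steps.

1. Compute the damping matrix $\Pi$ of $\mathcal H$ by (5), and set $x=0$.
2. For epochs $i=1,\dots,\ell$:
   - (a) Set $w_0=x$ and $w_{j+1}=\hat F_{n_i}(w_j)$ for $j=0,\dots,m-1$. Return $0$ as soon as some $\|w_{j+1}\|>R$.
   - (b) If $\|\hat J_{n_i}(\mathbf w)\|_{\mathcal H}>3$, append a fresh estimate $\hat J_n(\mathbf w)$ to $\mathcal H$ and go to the next round.
   - (c) Otherwise set $x=\Pi w_m$.
3. Return $x$.

If all $N$ rounds end in step 2(b), return $0$.

Since $\sum_in_i\le4n$, a round uses at most $9mn$ queries, so the budget is respected. The computation consists of $O(d^2)$ operations per query and $\mathrm{poly}(d)\log k$ standard matrix operations.

### 4.2 Finite-Sample Analysis

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold with $q=\|\cdot\|$. For every $k\ge1$, the output $\hat x_k$ of Algorithm 1 satisfies*

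$$\mathbb E[p(\hat x_k-x^*)^2]\le\frac{C(2d)^{cd}}k,$$

*where $c$ depends only on $\gamma,A$, and $C$ depends only on $\gamma,A,B,\tau$.*

The constant is uniform over all seminorms $p\le\|\cdot\|$. No stability is assumed inside the kernel, and $\bar F(x)=x$ need not have a solution. The exponential dependence on $d$ is necessary, as the next theorem shows. Its proof is in Appendix C.2.

**Theorem 4.2.** *Let $\Lambda>1$ and $\theta=\log(1/\gamma)/\log(\Lambda/\gamma)$. Consider problems that satisfy Assumptions 3.1 and 3.2 with $q=\|\cdot\|$, and (6) with $x^\circ=0$.*

1. *There is an algorithm, using only $\gamma$, $\Lambda$, and at most $k$ queries, with $\mathbb E[p(\hat x_k-x^*)^2]\le Ck^{-\theta}$. The constant depends only on $\gamma,\Lambda,D,A,B,\tau$.*
2. *Let $d\ge2$ and $k\ge1$. For every algorithm that makes at most $k$ queries and is not given $p$ or $\mu$, there is a problem with*
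$$\mathbb E[p(\hat x_k-x^*)^2]\ge c_0\min\{\Lambda^d/k,\ k^{-\theta}\},$$
*where $c_0>0$ depends only on $\gamma,\Lambda$. In this problem $F(\cdot,y)$ is affine, the $Y_j$ are i.i.d., $\omega_j=0$, $A_1=\Lambda$, and $B_1=D=1$. The seminorm is the Euclidean distance to a subspace of codimension two.*

The lower bound is the cost of not knowing the kernel. If $p=\operatorname{dist}(\cdot,E)$ and $E$ is known, one can run (1) with each query projected onto $E^\perp$. Assumption 3.2 then holds with $q=p$ and $L=1$, so Theorem 3.1 gives $O(1/k)$ independently of $d$.

### 4.3 Proof of Theorem 4.1

We need one probabilistic estimate, proved in Appendix C.1.

**Lemma 4.3.** *Suppose that $x$ and $b$ are determined by the history before a batch. Conditionally on that history,*

$$\big\|\,\|\hat F_b(x)-\bar F(x)\|\,\big\|_{L^4}\le\frac{20\tau(A\|x\|+B)}{\sqrt b},$$

$$\big\|\,\|\hat J_b(x)-J(x)\|_F\big\|_{L^4}\le\frac{20\tau d(A\|x\|+A+B)}{\sqrt b}.$$

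*Proof of Theorem 4.1.* Let $K$ denote a quantity of the form $C(2d)^{cd}$ that may change from line to line. Each of $m,A^m,N,R,1/\eta$ is at most $K$. If $n<2$, then $k<18mN$ and the claim follows from (4). Otherwise $n\ge k/(18mN)$, so it suffices to prove the bound $K/n$.

**Step 1: A good event.** Assign error zero to estimates that are never computed. There are at most $3Nm\ell$ possible single-point estimates. Each is made at a point of norm at most $R$, with a batch size $b\ge n/\ell$. By Lemma 4.3, its error has $L^4$ norm at most $K/\sqrt b$.

Let $\Omega$ be the event that all these errors are at most $\eta/(mA^m)$. Markov's inequality gives

$$\mathbb P(\Omega^c)\le K\ell^3/n^2\le K/n.$$

The output always has norm at most $R$. Hence $\Omega^c$ contributes at most $K/n$ to the mean-square error.

Telescoping the matrix product gives

$$\|\hat J_b(\mathbf w)-J(\mathbf w)\|_F\le A^{m-1}\sum_{j<m}\|\hat J_b(w_j)-J(w_j)\|_F.\tag{10}$$

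On $\Omega$ this is at most $\eta$. Since $\|X\|_{\mathcal H}\le\|X\|_F/\eta$, every path estimate then has error at most $1$ in $\|\cdot\|_{\mathcal H}$.

**Step 2: On $\Omega$, fewer than $N$ matrices are appended.** An appended matrix $H$ satisfies $\|H\|_{\mathcal H}>3-1-1=1$. Appending it multiplies $\det\mathcal V$ by $1+\|H\|_{\mathcal H}^2>2$. Also $\|H\|_F^2\le dA^{2m}$, and $A^{2m}/\eta^2\le\nu^{-4d}$.

After $N$ additions, the arithmetic-geometric mean inequality for the $d^2$ eigenvalues of $\mathcal V$ would give

$$2^N\le\det(\mathcal V/\eta^2)\le(1+N\nu^{-4d})^{d^2}.$$

With $u=N/d^2$, this reads $2^u\le1+d^2u\nu^{-4d}$. However, the choice of $N$ gives $2^{u/2}\ge u$ and $2^{u/2}\ge\nu^{-6d}\ge64d^2\nu^{-4d}$. This is a contradiction.

**Step 3: On $\Omega$, step 2(a) never returns $0$.** Fix a round, and take $S$ from Proposition 2.2(1). We show by induction that each epoch starts with $\|Sx\|\le2R_0$. This holds for $x=0$.

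By Lemma 2.1, $\|w_{j+1}-J(w_j)w_j\|\le2A+B+1$ on $\Omega$. Therefore

$$\|w_j-J(w_{j-1})\cdots J(w_0)x\|\le R_0\qquad(1\le j\le m).\tag{11}$$

It follows that $\|w_j\|\le2A^m\nu^{1-d}R_0+R_0\le R$.

If the epoch reaches step 2(c), then $\|J(\mathbf w)\|_{\mathcal H}\le4$. Put $X=\mathcal V^{-1}J(\mathbf w)$, $c_i=\langle H_i,X\rangle$, and $H=\sum_ic_iH_i$. Then

$$J(\mathbf w)=H+\eta^2X,\qquad\sum_ic_i^2+\eta^2\|X\|_F^2=\|J(\mathbf w)\|_{\mathcal H}^2\le16.$$

Thus $\|\eta^2X\|\le4\eta$ and $\|H\|\le A^m+4\eta\le2A^m=1/(4d\nu)$. Proposition 2.2(1) gives

$$\|S\Pi J(\mathbf w)S^{-1}\|\le\tfrac14+4\eta\nu^{1-d}\le\tfrac12.$$

Together with (11), this yields $\|S\Pi w_m\|\le\frac12\|Sx\|+R_0\le2R_0$, which completes the induction.

**Step 4: The error.** By Steps 2 and 3, on $\Omega$ some round completes all $\ell$ epochs. For each appended matrix $H_i$, let $J_i$ be the matrix $J(\mathbf w)$ that it estimates. Put $\Delta^2=\sum_i\|H_i-J_i\|_F^2$. These estimates use batches of size $n$, so (10) gives $\mathbb E[\Delta^2]\le K/n$.

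By Lemma 2.1 and the choice of $m$, Proposition 2.2(2) applies with $\rho=\gamma^m$. In every epoch of the last round, therefore,

$$p(w_m-\Pi w_m)\le K(n^{-1/2}+\Delta).$$

Let $\varepsilon_i$ be the sum, over all rounds, of the error norms of the estimates $\hat F_{n_i}$ made in epoch $i$. Then $\|\varepsilon_i\|_{L^2}\le K2^{(\ell-i)/2}/\sqrt n$. Using (4) and $\gamma^m\le1/2$ along the last round, we obtain on $\Omega$

$$p(\hat x_k-x^*)\le2^{-\ell}p(x^*)+\sum_{i=1}^\ell2^{i-\ell}\varepsilon_i+K(n^{-1/2}+\Delta).$$

The right-hand side has $L^2$ norm at most $K/\sqrt n$. Combined with Step 1, this proves the theorem. ∎

## 5 Applications

### 5.1 Linear Stochastic Approximation

Let $\mathbf A(y)$ and $\mathbf b(y)$ be bounded matrix-valued and vector-valued functions of a uniformly ergodic chain, with stationary means $\bar{\mathbf A}$ and $\bar{\mathbf b}$. Let $E$ be the real spectral subspace of $\bar{\mathbf A}$ for the eigenvalues with non-negative real part. The linear SA theorem of Chen et al. [2025, Section 4.3] requires $\mathbf A(y)E\subseteq E$ for every $y$. The following corollary does not.

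**Corollary 5.1.** *For small enough $\epsilon>0$, the operator $F(x,y)=x+\epsilon(\mathbf A(y)x+\mathbf b(y))$ satisfies Assumptions 3.1 and 3.2 with $\ker p=E$ and $q=\|\cdot\|$. Algorithm 1, run with the corresponding constants, gives*

$$\mathbb E[\operatorname{dist}(\hat x_k,x^*+E)^2]=O(1/k),\qquad\text{where }\bar{\mathbf A}x^*+\bar{\mathbf b}\in E.$$

*Proof.* The map induced by $\bar{\mathbf A}$ on $\mathbb R^d/E$ is Hurwitz. For small $\epsilon$, the map induced by $I+\epsilon\bar{\mathbf A}$ therefore has spectral radius below one, so it contracts some norm on the quotient. Pull this norm back to a seminorm $p$ and scale it so that $p\le\|\cdot\|$. It is equivalent to $\operatorname{dist}(\cdot,E)$. Assumption 3.2 follows from boundedness, and Theorem 4.1 applies. ∎

### 5.2 Average-Reward Policy Evaluation

Consider a finite Markov reward process with transition matrix $P$, reward vector $r$, gain vector $g$, and possibly several recurrent classes. Synchronous TD-learning is (1) with

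$$F(V,y)(s)=\tfrac12\big(V(s)+r(s)+V(y(s))\big),\qquad y(s)\sim P(s,\cdot).$$

The eigenvalue $1$ of $(I+P)/2$ is semisimple, and all other eigenvalues lie in the open unit disc. Hence $\bar F$ contracts a seminorm with kernel $E=\ker(I-P)$. Its solutions are those of the Poisson equation $r+PV-V=g$.

The kernel depends on $P$, and the samples need not preserve it. For example, let one state move with equal probability to each of two absorbing states. Then $V=(0,1,-1)$ lies in $E$, while $V\circ y=(\pm1,1,-1)$ does not. So Assumption 3.2 fails for $q=p$.

It does hold when $q$ is the span seminorm and $p$ is suitably scaled. Taking $x^\circ$ to be a solution gives $\Lambda=1$ and $D=q(g)/2$. Theorem 3.1 then bounds the mean-square distance to the solution set by $O((1+q(g)^2\log^2k)/k)$. Theorem 4.1 gives $O(1/k)$ for the stabilized algorithm.

## 6 Conclusion

Seminorm contraction of the mean operator, together with the usual noise assumptions, is enough for an $O(1/k)$ mean-square error. The plain recursion does not always attain this rate, and we determined its exact worst-case rate. We also determined the dimension-free minimax rate for $\Lambda>1$.

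One gap remains: the best constant in the $O(1/k)$ bound lies between $\exp(\Omega(d))$ and $\exp(O(d\log d))$. The parameters of Algorithm 1 were chosen for the worst case and have not been tuned for practical use.

# Appendices

## A Supplementary Results for Section 2

### A.1 Proof of Lemma 2.1

Let $\tilde F(x)$ be the average of $\bar F$ over the unit ball centered at $x$. By the divergence theorem, $\tilde F$ is continuously differentiable, with Jacobian $\nabla\tilde F(x)=d\,\mathbb E[\bar F(x+Z)Z^\top]$. Hence $J(x)=\int_0^1\nabla\tilde F(tx)\,dt$.

By Jensen's inequality, $\tilde F$ is $A$-Lipschitz in $\|\cdot\|$ and a $\gamma$-contraction in $p$. Both properties pass to its Jacobians and to their averages. This proves the first two claims.

For the third, use $J(x)x=\tilde F(x)-\tilde F(0)$ together with $\|\bar F(x)-\tilde F(x)\|\le A$ and $\|\tilde F(0)\|\le A+B$. ∎

### A.2 Proof of Proposition 2.2

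**(1)** The map $G_j\mapsto G_{j+1}$ preserves the semidefinite order, and $G_1\preceq G_0$. So the sequence $G_j$ is non-increasing. Writing $G=G_\ell\succ0$ and $\Sigma=\Sigma_\ell$, we obtain

$$256d^2\sum_iH_iGH_i^\top\preceq\Sigma,\qquad\Pi\Sigma\Pi=\Sigma(I+\Sigma)^{-2}\preceq G.$$

For $H$ as in the statement, the Cauchy–Schwarz inequality gives $HGH^\top\preceq16\sum_iH_iGH_i^\top$. Thus $Q=\Pi H$ satisfies $QGQ^\top\preceq G/(16d^2)$. Equivalently,

$$\|G^{-1/2}QG^{1/2}\|\le\frac1{4d}.$$

Choose an orthonormal basis in which $G^{-1/2}=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$. In this basis,

$$|Q_{ij}|\frac{a_i}{a_j}\le\frac1{4d},\qquad|Q_{ij}|\le\frac1{4d\nu}.\tag{12}$$

Define $S=\operatorname{diag}(s_1,\dots,s_d)$ by $s_1=1$ and $s_{i+1}=s_i\max\{a_{i+1}/a_i,\nu\}$. It does not depend on $H$, and $\nu^{d-1}\le s_i\le1$.

If $i\le j$, then $s_i/s_j\le a_i/a_j$. If $i>j$, then $s_i/s_j$ is a product of factors that are at most $1$. Either this product equals $a_i/a_j$, or one factor equals $\nu$ and $s_i/s_j\le\nu$. In every case, (12) gives $|Q_{ij}|s_i/s_j\le1/(4d)$. Hence $\|SQS^{-1}\|\le1/4$.

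**(2)** Take $W$ from (3). Then $\|W\|\le\sqrt d$ and $\|WJ_iv\|\le\sqrt d\,\rho\|Wv\|$. Let

$$\phi_j=\operatorname{tr}(WG_jW^\top)=\|WG_j^{1/2}\|_F^2,\qquad\Delta^2=\sum_i\|H_i-J_i\|_F^2.$$

Since $G_j\preceq I$,

$$\|WH_iG_j^{1/2}\|_F^2\le2d\rho^2\phi_j+2d\|H_i-J_i\|_F^2.$$

Since $G_{j+1}\preceq\Sigma_{j+1}$ and $512d^3r\rho^2\le1/2$, it follows that

$$\phi_{j+1}\le\tfrac12\phi_j+512d^3\Delta^2+d^2/n.$$

With $\phi_0\le d^2$ and $2^{-\ell}\le1/n$, this gives $\phi_\ell\le1024d^3(\Delta^2+1/n)$. Finally,

$$p(v-\Pi v)\le\|WG_\ell v\|\le\sqrt{\phi_\ell}\,\|v\|.\qquad∎$$

## B Supplementary Results for Section 3

### B.1 Proof of Lemma 3.3

Let $s_j=Aq(x_j)+B$ and $\Psi(x,y)=F(x,y)-\bar F(x)$. By Assumption 3.2, the map $\Psi(\cdot,y)$ is $2A$-Lipschitz in $q$, and

$$q(\Psi(x_j,y))\le2s_j,\qquad q(\xi_j)\le2s_j,\qquad q(x_{j+1}-x_j)\le\alpha_js_j.$$

In particular, each $s_j$ is a bounded random variable.

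We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$, the induction hypothesis and $\kappa\sqrt{\alpha_0}\le1$ give $A\|q(U_j)\|_{L^2}\le g_k/2$ for all $j<k$.

Put $\beta_j=\alpha_j\prod_{i=j+1}^{k-1}(1-\alpha_i)$. Then $\sum_{j<k}\beta_j\le1$, and Condition 3.1 gives

$$\beta_0\le\dots\le\beta_{k-1}=\alpha_{k-1}\le2\alpha_k.$$

The partial sums $e_j=\sum_{i<j}\beta_i\xi_i$ satisfy $e_k=U_k$ and $\alpha_je_{j+1}=\beta_jU_{j+1}$.

Define the $\mathcal F_j$-measurable function $f_j(y)=\langle\nabla M(e_j),\Psi(x_j,y)\rangle$. It has $\mu$-mean zero. Also $f_0=0$, because $0$ minimizes $M$. By (7) and $\mathbb E[\omega_j\mid\mathcal F_j]=0$,

$$\mathbb E[M(U_k)]\le\sum_{i<k}\beta_i\mathbb E[f_i(Y_i)]+2L\alpha_{k-1}g_k^2.$$

For $j\le k-2$, another use of (7) gives

$$\begin{aligned}|f_{j+1}(y)-f_j(y)|&\le Lq(e_{j+1}-e_j)\,q(\Psi(x_j,y))+Lq(e_{j+1})\,q\big(\Psi(x_{j+1},y)-\Psi(x_j,y)\big)\\&\le4L\beta_js_j^2+2LA\beta_jq(U_{j+1})s_j.\end{aligned}$$

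The last expression does not depend on $y$, and its mean is at most $5L\beta_jg_k^2$.

Now write $f_i=\sum_{j<i}(f_{j+1}-f_j)$. For $i>j$, the law of $Y_i$ given $\mathcal F_{j+1}$ is $\mathsf P^{i-j}(Y_j,\cdot)$. Therefore

$$\sum_{i<k}\beta_i\mathbb E[f_i(Y_i)]\le\alpha_{k-1}\sum_{j\le k-2}5L\beta_jg_k^2\sum_{i>j}2\sup_yd_{\rm TV}(\mathsf P^{i-j}(y,\cdot),\mu)\le5L\tau\alpha_{k-1}g_k^2.$$

We conclude that $\mathbb E[q(U_k)^2]\le2\mathbb E[M(U_k)]\le28L\tau\alpha_kg_k^2$, which closes the induction. ∎

### B.2 Proof of Lemma 3.4

Let $r_1=q(x^\circ)+B/A$, $a_k=\|q(v_k-x^\circ)\|_{L^2}+r_1$, and $\bar a_k=\max_{j\le k}a_j$. Then $a_0=r_0$. Lemma 3.3 gives $g_k\le A\bar a_k+g_k/2$, and hence

$$\|q(U_k)\|_{L^2}\le\kappa\sqrt{\alpha_k}\,\bar a_k.$$

It remains to show that $\bar a_k\le\Gamma_k$. By (6) and (9),

$$a_{k+1}\le\big(1+(\Lambda-1)\alpha_k\big)a_k+(1-\Lambda)\alpha_kr_1+\alpha_kD+\Lambda\kappa\alpha_k^{3/2}\bar a_k.$$

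If $\Lambda\ge1$, this implies

$$\bar a_{k+1}\le\exp\big((\Lambda-1)\alpha_k+\Lambda\kappa\alpha_k^{3/2}\big)\bar a_k+\alpha_kD.$$

The claim follows by iteration, since $\sum_{j<k}\alpha_je^{(\Lambda-1)(T_k-T_{j+1})}\le\int_0^{T_k}e^{(\Lambda-1)t}\,dt$.

If $\Lambda<1$, write $\Gamma$ for the constant $\Gamma_k$. We have $\bar a_0\le\Gamma$. If $\bar a_k\le\Gamma$, then Condition 3.1 gives

$$a_{k+1}\le\big(1-(1-\Lambda)\alpha_k\big)\Gamma+(1-\Lambda)\alpha_k\Big(r_1+\frac D{1-\Lambda}+\frac\Gamma2\Big)\le\Gamma.$$

The claim follows by induction. ∎

### B.3 Proof of Proposition 3.2

In this proof, write $x_j=(u_j,v_j)$ and $\pi_j=\prod_{i=j}^{k-1}(1-(1-\gamma)\alpha_i)$. The second coordinate is deterministic, with

$$v_{j+1}=(1+(\Lambda-1)\alpha_j)v_j+\alpha_j\ge1.$$

The first coordinate satisfies

$$\mathbb E[u_k^2]=\pi_0^2+\sum_{j<k}(\alpha_jv_j\pi_{j+1})^2.$$

We derive two lower bounds. First,

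$$v_{j+1}\pi_{j+1}-v_j\pi_j=\alpha_j\pi_{j+1}\big((\Lambda-\gamma)v_j+1\big)\le(\Lambda+1)\alpha_jv_j\pi_{j+1}.$$

Summing over $j$ and applying the Cauchy–Schwarz inequality gives

$$\mathbb E[u_k^2]\ge\frac{(v_k-1)^2}{(\Lambda+1)^2k}.\tag{13}$$

This also proves the divergence stated in the introduction. The rule $\alpha/(k+h)$ of Chen et al. [2025] requires $\alpha>2$, so for $\Lambda=2$ each of their three rules makes $v_k$ grow faster than $k^2$.

Second, let $j_0$ be the largest index with $\sum_{j=j_0}^{k-1}\alpha_j^2\ge1$, or $j_0=0$ if there is none. In both cases $\mathbb E[u_k^2]\ge\pi_{j_0}^2$ and $\sum_{j=j_0}^{k-1}\alpha_j^2\le2$. Put $T=\sum_{j=j_0}^{k-1}\alpha_j$. We use $-\log(1-t)\le t+t^2/(1-t)$ for $0\le t<1$, and $\log(1+t)\ge t-t^2/2$ for $t\ge0$. These give

$$\mathbb E[u_k^2]\ge e^{-2(1-\gamma)T-4/\gamma},\qquad v_k\ge\max\big\{1+T,\ e^{(\Lambda-1)T-(\Lambda-1)^2}\big\}.\tag{14}$$

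Set $T^*=\log k/(4(1-\gamma))$ if $\Lambda=1$, and $T^*=\log k/(2(\Lambda-\gamma))$ if $\Lambda>1$. If $T\le T^*$, the first bound in (14) proves the claim. If $T>T^*$, the second bound and (13) prove it for large $k$. ∎

## C Supplementary Results for Section 4

### C.1 Proof of Lemma 4.3

Condition on the history before the batch, including its starting time, and number its queries $1,\dots,b$. Let $\mathcal G_i$ be the history through query $i$. It includes $Y_i$ and $\omega_i$, but not the next random numbers.

For $\hat F_b(x)$, put

$$X_j=O_j,\qquad\varphi(y)=F(x,y),\qquad\Xi=A\|x\|+B.$$

For $\hat J_b(x)$, put

$$X_j=d\,O_jZ_j^\top,\qquad\varphi(y)=d\,\mathbb E[F(\Theta x+Z,y)Z^\top],\qquad\Xi=d(A\|x\|+A+B).$$

In both cases the target is the mean $\mu(\varphi)$. Both $X_j$ and $\varphi$ are bounded by $\Xi$ in the relevant Hilbert norm, which we denote by $|\cdot|$.

Let $W_j=X_j-\mu(\varphi)$. For $j>i\ge1$, Assumption 3.2 gives

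$$\mathbb E[W_j\mid\mathcal G_i]=(\mathsf P^{j-i}\varphi)(Y_i)-\mu(\varphi).$$

Define $Q_i=\mathbb E[\sum_{j>i}W_j\mid\mathcal G_i]$ for $0\le i\le b$. Then $|Q_i|\le(\tau-1)\Xi$ for $i\ge1$. Also $|Q_0|=|\mathbb E[W_1+Q_1\mid\mathcal G_0]|\le2\tau\Xi$.

The variables $D_i=W_i+Q_i-Q_{i-1}$ are martingale differences bounded by $6\tau\Xi$, and $\sum_jW_j=Q_0+\sum_iD_i$. The Hilbert-space inequality of Burkholder [1988] states that

$$\Big\|\,\big|\textstyle\sum_iD_i\big|\,\Big\|_{L^4}\le3\,\Big\|\big(\textstyle\sum_i|D_i|^2\big)^{1/2}\Big\|_{L^4}.$$

Hence the average of the $W_j$ has $L^4$ norm at most $20\tau\Xi/\sqrt b$. The projection in $\hat J_b(x)$ is onto a closed convex set containing $J(x)$, so it does not increase the error. ∎

### C.2 Proof of Theorem 4.2

Let $\rho=\gamma/\Lambda$ and $s=\lfloor\log k/(2\log(1/\rho))\rfloor$. Then

$$\rho^s\ge k^{-1/2},\qquad\gamma^{2s}\le\gamma^{-2}k^{-\theta},\qquad\Lambda^{2s}\ge\Lambda^{-2}k^{1-\theta}.\tag{15}$$

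**(1)** If $s=0$ or $(1-\rho)\sqrt k<1$, return $0$. In this case $k$ is bounded by a constant, and (4) suffices. Otherwise set

$$b_i=\lfloor(1-\rho)\rho^{s-1-i}k\rfloor,\qquad w_0=0,\qquad w_{i+1}=\hat F_{b_i}(w_i)\quad(0\le i<s),$$

and return $w_s$. We have $\sum_ib_i\le k$. By (15), $b_i\ge\frac12(1-\rho)\rho^{s-1-i}k$ and $\sum_ib_i^{-1/2}\le C$.

Let $a_i=\big\|\,\|w_i\|\,\big\|_{L^2}+1+D/(\Lambda-1)$. By (6) and Lemma 4.3,

$$a_{i+1}\le\Lambda(1+Cb_i^{-1/2})a_i,$$

so $a_i\le C\Lambda^i$. Using (4) and Lemma 4.3 again,

$$\|p(w_s-x^*)\|_{L^2}\le\gamma^sp(x^*)+C\sum_{i<s}\frac{\gamma^{s-1-i}\Lambda^i}{\sqrt{b_i}}\le C\gamma^s+\frac{C\Lambda^s}{\sqrt k}\sum_{j\ge0}\rho^{j/2}.$$

By (15), this is at most $C\gamma^s$, and hence at most $Ck^{-\theta/2}$.

**(2)** Let $n=\min\{\lfloor d/2\rfloor,s+1\}$, and identify $\mathbb R^d$ with $\mathbb C^n\times\mathbb R^{d-2n}$. For $a\in[-1,1]$, let $M_a$ vanish on the second factor and act complex-linearly on the first by

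$$M_ae_i=\Lambda e_{i+1}\quad(i<n),\qquad M_ae_n=ae_1.$$

Set $F(x,y)=e_1+M_yx$ for $y\in\{-1,1\}$. Let the $Y_j$ be i.i.d. with mean $a\in\{-\delta,\delta\}$, where $\delta=\gamma/(4\sqrt k)$. Then $\bar F(x)=e_1+M_ax$. Since $\|M_y\|\le\Lambda$, we may take $A_1=\Lambda$ and $B_1=D=1$.

Put $\epsilon=\delta\Lambda^{n-1}$. Because $n-1\le s$, (15) gives $\epsilon\le\gamma^n$.

*The seminorms.* For each of the $n$ complex roots $z$ of $z^n=a\Lambda^{n-1}$, define

$$\lambda_z(x)=\sum_{i=1}^n(z/\Lambda)^{i-1}x_i,\qquad p_z(x)=\operatorname{dist}(x,\ker\lambda_z)=\frac{|\lambda_z(x)|}{\|\lambda_z\|}.$$

We have $|z|\le\gamma$ and $\|\lambda_z\|^2\le1/(1-\rho^2)$. Checking on basis vectors shows that $\lambda_z(M_ax)=z\lambda_z(x)$. Hence $\bar F$ is a $\gamma$-contraction in every $p_z$.

The operator $\bar F$ has a fixed point $x^{(a)}$, with coordinates

$$x^{(a)}_i=\frac{\Lambda^{i-1}}{1-a\Lambda^{n-1}}$$

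in the first factor and zero in the second. It serves as $x^*$ for every $p_z$.

The average of $\lambda_z(v)$ over the $n$ roots equals $v_1$. The law of the output depends on $a$ but not on $z$. By Jensen's inequality, therefore,

$$\max_z\mathbb E_a\big[p_z(\hat x_k-x^{(a)})^2\big]\ge(1-\rho^2)\,\mathbb E_a\big|(\hat x_k)_1-x^{(a)}_1\big|^2.\tag{16}$$

*The two-point bound.* The numbers $x_1^{(\pm\delta)}=1/(1\mp\epsilon)$ differ by at least $2\epsilon$. The output is a function of $Y_0,\dots,Y_{k-1}$ and of the algorithm's random numbers, and it is the same function for both values of $a$.

The Kullback–Leibler divergence between the two laws of these inputs is

$$k\delta\log\frac{1+\delta}{1-\delta}\le3k\delta^2\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. So for one value of $a$, the event $|(\hat x_k)_1-x_1^{(a)}|\ge\epsilon$ has probability at least $1/4$. By (16), some pair $(a,z)$ then has mean-square error at least

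$$\frac{(1-\rho^2)\epsilon^2}4=\frac{(1-\rho^2)\gamma^2}{64}\cdot\frac{\Lambda^{2n-2}}k.$$

If $n=\lfloor d/2\rfloor$, then $\Lambda^{2n-2}\ge\Lambda^{d-3}$. If $n=s+1$, then $\Lambda^{2n-2}\ge\Lambda^{-2}k^{1-\theta}$ by (15). The claim follows with $c_0=(1-\rho^2)\gamma^2/(64\Lambda^3)$. ∎
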